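\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textit{Proof:} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}
\begin{frontmatter}
\title{Lyapunov Functions of Optimal Size for Max-Product and Max-Plus Systems with Markovian Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Max-Product systems driven by a finite Markov chain, and Lyapunov functions which in each mode are sums of max-linear forms. We ask how many forms are needed to certify the growth rate of the mean norm within a factor $1+\eps$, in the worst case over all systems of dimension $n$ with any number of modes. For fixed $n\ge2$ the answer is of exact order $\eps^{-(1-1/n)}$. If $n\to\infty$ as $\eps\to0$, it is $\eps^{-1+o(1)}$ when $n=o(\ln(1/\eps))$, and $(n/\eps^2)^{1+o(1)}$ when $n/\ln(1/\eps)\to\infty$. For rational data, a randomized algorithm finds, with high probability, a Lyapunov function of this accuracy in time polynomial in the size of the system and in $1/\eps$. No assumption is made on the zero entries of the matrices or on the chain. For Max-Plus systems with a finite entry in each matrix row, the algorithm approximates the smallest cycle time at which the delays have a prescribed exponential tail.
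\end{abstract}
\end{frontmatter}

\section{Introduction}

Max-Plus recursions describe the timing of systems built from synchronization and delay, such as production lines, railways and communication networks \citep{BCOQ}. Failures and changes of product are often modelled by letting a Markov chain select the system matrix. \citet{KMP} exponentiate such a system to a Max-Product system, and obtain throughput guarantees from the mean norm stability of the latter. They give two stability tests. The first uses one max-linear form per mode. It is cheap, but only sufficient. The second is necessary and sufficient, but it sums over all the mode sequences of some length which is not bounded in advance. The theory of Markovian Jump Linear Systems has no such gap: mean square stability is equivalent to the existence of one quadratic form per mode, and can be checked in polynomial time \citep{CFM}.

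In this work we determine what takes the place of the quadratic form, and how large it has to be. We use \emph{sums} of max-linear forms. Let $N(n,\eps)$ be the number of forms per mode needed to certify the mean growth rate within a factor $1+\eps$, in the worst case over systems of dimension $n$. We prove (Theorem \ref{th:size} and Corollary \ref{cor:regimes}) that, as $\eps\to0$,
\[
N(n,\eps)=\begin{cases}
\Theta_n\big(\eps^{-(1-1/n)}\big) & \text{for fixed } n\ge2,\\
\eps^{-1+o(1)} & \text{if } n\to\infty \text{ and } n=o(\ln(1/\eps)),\\
(n/\eps^{2})^{1+o(1)} & \text{if } n/\ln(1/\eps)\to\infty.
\end{cases}
\]
The number of modes plays no role in the upper bounds, and there is no curse of dimensionality. We also prove (Theorem \ref{th:alg}) that, for rational data, a Lyapunov function of this accuracy can be computed in randomized time polynomial in the input length and in $1/\eps$. Thus stability can be tested in polynomial time whenever the growth rate is at an inverse polynomial distance from $1$.

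At first, the size of Lyapunov functions is related to an approximation problem. Upper and lower bounds are derived next, and then the algorithm. Finally, the results are applied to the delays of Max-Plus systems.

For switched linear systems, converse theorems for mean stability are given by \citet{OM}, and lower bounds on the complexity of Lyapunov functions under arbitrary switching by \citet{AJ}. Max-Plus numerical methods usually approximate a function by a \emph{maximum} of simple functions, and then the exponent of $1/\eps$ grows linearly with the dimension \citep{GMQ}.

Limits of sums of max-linear forms are the support functions of the max-zonoids of \citet{Mol}. For ordinary zonoids in $\R^n$, the optimal number of summands is of order $\eps^{-2(n-1)/(n+2)}$ \citep{BLM,Mat,Sie}. Our fixed dimension result is a Max-Product counterpart of that theorem, and appears to be new. We borrow from those works the scheme of repeatedly removing a fixed fraction of the summands. \citet{JLLS} reduce any sum of seminorms on $\R^n$ to $n/\eps^2$ terms, up to logarithmic factors (see \citet{RR} for sums of absolute values). The upper bound in our third regime is an application of their theorem. The bounds in the other two regimes are much smaller than it. Our lower bounds cover every sum of max-linear forms satisfying the Lyapunov inequality, whether or not it approximates a given function uniformly.

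Approximating the Lyapunov exponent of a Max-Plus system is NP-hard \citep{BGT}. The mean growth rate turns out to behave differently. For $0$--$1$ matrices and equiprobable independent modes, computing the mean norm amounts to counting the words accepted by a nondeterministic automaton. \citet{ACJR} gave a randomized approximation scheme for that problem, which also carries samples from one step to the next, but does not produce a Lyapunov function. The relation between exponential moments and the tails of Max-Plus systems is studied by \citet{Cha} and \citet{Lel}.

\subsection{Background}

For non-negative matrices, $(A\boxtimes B)_{ab}=\max_c A_{ac}B_{cb}$. For matrices over $\R\cup\{-\infty\}$, $(A\boxplus B)_{ab}=\max_c(A_{ac}+B_{cb})$. The entrywise maximum is denoted by $\vee$. Entrywise exponentiation turns $\boxplus$ into $\boxtimes$.

A \emph{max-linear form} is a function $p^T\boxtimes x=\max_a p_ax_a$ on $\R^n_+$, with coefficients $p\in\R^n_+$. We denote by $\MM_N$ the set of sums of at most $N$ such forms, and put $\MM=\bigcup_N\MM_N$. Every $W\in\MM$ is non-decreasing, $1$-homogeneous and subadditive. We shall use the identity
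\begin{equation}\label{eq:layer}
p^T\boxtimes x=\int_0^\infty\Big(1-\prod_{a=1}^n 1[p_ax_a\le t]\Big)\,dt .
\end{equation}

\subsection{Notation}

We write $\|\cdot\|$ for the maximum norm, $e_a$ for the unit vectors, $\one$ for the vector of ones and $\one_S$ for the indicator vector of a set $S$. Inequalities between vectors or functions hold entrywise or pointwise. The letters $c$ and $C$ without mode indices denote positive constants, which may change from line to line. Unless stated otherwise, they depend only on their subscripts. Throughout, $n\ge2$ and $0<\eps\le1$.

\subsection{Problem Formulation}

Let $y_k$ be a Markov chain on $\{1,\dots,M\}$ with transition probabilities $c_{ij}$, and let $A(1),\dots,A(M)$ be non-negative $n\times n$ matrices. The system is
\begin{equation}\label{eq:sys}
x_{k+1}=A(y_k)\boxtimes x_k,\qquad x_0\in\R^n_+ .
\end{equation}
Put $Z_k=\max_i E\big[\|x_k\|\,\big|\,x_0=\one,\ y_0=i\big]$. Monotonicity and homogeneity give $E\|x_k\|\le Z_k\|x_0\|$, and the Markov property then gives $Z_{k+l}\le Z_kZ_l$. The \emph{mean growth rate} is
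\[
\rho=\lim_k Z_k^{1/k}=\inf_{k\ge1} Z_k^{1/k}.
\]
The system is mean norm exponentially stable if and only if $\rho<1$. For a function $V(x,i)$ define
\[
(\LL V)(x,i)=\sum_{j=1}^M c_{ij}\,V(A(i)\boxtimes x,\,j).
\]

\begin{definition}
A Lyapunov function of length $N$ and rate $\delta$ is a function $V$ such that $V(\cdot,i)\in\MM_N$ for every $i$, $V(x,i)>0$ for $x\neq0$, and $\LL V\le\delta V$.
\end{definition}

The functions in Proposition 2 of \citet{KMP} are those of length $1$ and rate less than $1$.

\begin{definition}
\begin{itemize}
\item[(i)] $N(n,\eps)$ is the least $N$ such that every system \eqref{eq:sys} of dimension $n$ with $\rho>0$ has a Lyapunov function of length $N$ and rate $(1+\eps)\rho$.
\item[(ii)] $N^*(n,\eps)$ is the least $N$ such that for every $W\in\MM$ on $\R^n_+$ there is a $U\in\MM_N$ with $W\le U\le(1+\eps)W$.
\end{itemize}
\end{definition}

Both numbers will be shown to be finite.

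\section{Max-Product Systems with Markovian Jumps}

The operator $\LL$ is linear and order preserving. Since $p^T\boxtimes(A\boxtimes x)=(p^T\boxtimes A)\boxtimes x$, it maps sums of $N$ forms to sums of $MN$ forms. Put $F_0(x,i)=\|x\|$, so that $Z_k=\max_i(\LL^kF_0)(\one,i)$. The next lemma is a version of the usual passage from a many step to a one step Lyapunov function \citep{AP}.

\begin{lemma}\label{lem:sum}
Let $K\ge1$ and $\delta>0$. Assume that $F_1,\dots,F_K$ belong to $\MM$ in each mode, that $\LL F_k\le F_{k+1}$ for $0\le k<K$, and that $F_K(\one,i)\le\delta^K$ for all $i$. Then $U=\sum_{k=0}^{K-1}\delta^{-k}F_k$ is a Lyapunov function of rate $\delta$. If $V$ belongs to $\MM$ in each mode and $U\le V\le(1+\eta)U$, then $V$ is a Lyapunov function of rate $(1+\eta)\delta$.
\end{lemma}

\pf We have $U\ge F_0$ and $F_K\le\delta^KF_0$. Hence
\[
\LL U\le\sum_{k=0}^{K-1}\delta^{-k}F_{k+1}=\delta\big(U-F_0+\delta^{-K}F_K\big)\le\delta U .
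\]
Also, $\LL V\le(1+\eta)\LL U\le(1+\eta)\delta V$. \epf

\begin{proposition}\label{pr:basic}
The infimum of the rates of the Lyapunov functions of \eqref{eq:sys} is $\rho$. Moreover,
\[
N(n,\eps)\le N^*(n,\eps/3),\qquad N(n,\eps)\le N(n+1,\eps).
\]
\end{proposition}

\pf A Lyapunov function lies between two positive multiples of $\|x\|$. So $\LL^kV\le\delta^kV$ implies $\rho\le\delta$. If $\delta>\rho$, then $Z_K\le\delta^K$ for some $K$, and Lemma \ref{lem:sum} applies with $F_k=\LL^kF_0$.

For the first inequality take $\delta=(1+\eps/3)\rho$, approximate $U$ in each mode with $\eta=\eps/3$, and use $(1+\eps/3)^2\le1+\eps$. For the second, add a zero row and column to each matrix. This does not change $\rho$, and a Lyapunov function of the larger system restricts to one of the original system. \epf

In the other direction, a Lyapunov function need not be uniformly close to any prescribed function. However, it can be forced to be close on average. This will be the source of all our lower bounds.

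\begin{lemma}\label{lem:test}
Let $W\in\MM$, and let $\nu$ be a finitely supported probability measure on $\R^n_+$ with $\int W d\nu>0$. Then there is a $U\in\MM_{N(n,\eps)}$ such that
\[
U\ge W,\qquad \int U\,d\nu\le(1+\eps)^2\int W\,d\nu .
\]
\end{lemma}

\pf Write $W(x)=\sum_{s=1}^Jp_s^T\boxtimes x$, and let $\nu$ have masses $\nu_r$ at the points $v_r$. Consider the system with modes $0$ and $(s,r)$, where
\[
A(0)=I,\quad A(s,r)=J\,v_rp_s^T,\quad c_{0,(s,r)}=\nu_r/J,\quad c_{(s,r),0}=1 .
\]
For any $1$-homogeneous $V$,
\begin{equation}\label{eq:two}
(\LL^2V)(x,0)=W(x)\int V(\cdot,0)\,d\nu .
\end{equation}
Every other mode leads to mode $0$ in one step. So iterating \eqref{eq:two} gives $\rho^2=\int Wd\nu$.

Take a Lyapunov function $V$ of length $N(n,\eps)$ and rate $\delta=(1+\eps)\rho$. Scale it so that $U=V(\cdot,0)$ has $\int Ud\nu=\delta^2$. Then \eqref{eq:two} and $\LL^2V\le\delta^2V$ give $W\le U$. \epf

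\begin{example}\label{ex:l1}
Let $W(x)=x_1+\dots+x_n$, and let $\nu$ be uniform on the unit vectors. The system above has $\rho=1$. A single form $p^T\boxtimes x\ge W(x)$ must satisfy $\sum_a1/p_a\le1$, so its $\nu$-integral is at least $n$. Thus no Lyapunov function of length $1$ has rate below $\sqrt n$.

More generally, the function $U$ of Lemma \ref{lem:test} has $U(e_a)\le8$ for all $a$ in a set $S$ of at least $n/2$ indices. Each of its forms is then at most $8$ at $\one_S$, while $U(\one_S)\ge|S|$. Hence
\begin{equation}\label{eq:n16}
N(n,\eps)\ge n/16 .
\end{equation}
\end{example}

\section{Upper Bounds on the Length}

Let $W=\sum_sp_s^T\boxtimes x$. A coordinate with $W(e_a)=0$ appears in no form, and we set it to zero. We rescale the others so that $W(e_a)=1$. In these \emph{normalized coordinates},
\begin{equation}\label{eq:norm}
\|x\|\le W(x),\qquad W(\one)=\sum_s\|p_s\|\le n .
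\end{equation}

\subsection{Removing Forms}

For $q_1,\dots,q_J\in[0,1]^n$ put $\phi(x)=(q_s^T\boxtimes x)_{s\le J}\in\R^J$. Distances in $\R^J$ are always measured in the $\ell_1$ norm. We say that \emph{property $P(K,\alpha)$ holds} if, for all $N\ge J$ and all such $q_s$, there is a linear subspace of $\R^J$ of dimension at most $N/4$ which is within distance $KN^{1-\alpha}$ of $\phi(x)$ for every $x\in[0,1]^n$.

The next proof uses the vertex argument of \citet{BF}.

\begin{lemma}\label{lem:remove}
If $P(K,\alpha)$ holds with $K\ge1$ and $\alpha\ge1/2$, then
\[
N^*(n,\eps)\le(128\,nK/\eps)^{1/\alpha}.
\]
\end{lemma}

\pf Let $W$ have $N$ forms, and use normalized coordinates. By \eqref{eq:norm}, at least half of the forms have $\|p_s\|\le2n/N$. Number them $1,\dots,J$, and let $F$ be the subspace given by $P(K,\alpha)$ for $q_s=Np_s/(2n)$.

A vertex $\sigma$ of the polytope $F^\perp\cap[-1,1]^J$ has at least $J-\dim F\ge N/4$ coordinates equal to $\pm1$. Replacing $\sigma$ by $-\sigma$ if necessary, at least $N/8$ of them equal $-1$. Thus
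\[
W'(x)=W(x)+\sum_{s\le J}\sigma_s\,p_s^T\boxtimes x
\]
is a sum of at most $7N/8$ forms. Since $\sigma\perp F$ and $\|\sigma\|\le1$,
\[
|W'(x)-W(x)|\le\frac{2n}{N}KN^{1-\alpha}\|x\|\le2nKN^{-\alpha}\,W(x).
\]

Repeat this step while the number of forms exceeds $N_0=(128nK/\eps)^{1/\alpha}$. The relative errors add up to at most
\[
2nKN_0^{-\alpha}\sum_{j\ge0}(7/8)^{j/2}\le\eps/4 .
\]
The final function lies between $(1-\eps/4)W$ and $(1-\eps/4)^{-1}W$. Divide it by $1-\eps/4$ and use $(1-\eps/4)^{-2}\le1+\eps$. \epf

\subsection{Fixed Dimension}

In this subsection all constants $C$ may depend on $n$. The main step concerns the function $G(u)=\min_ae^{u_a}$. We split $G$ into smooth pieces supported on boxes of all dyadic shapes. Each piece is approximated by piecewise polynomials adapted to the given points, in the manner of \citet{BS}. The cost decays geometrically as the shape moves away from one particular cube, and this is why no logarithmic factor is lost.

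\begin{lemma}\label{lem:core}
Let $z_1,\dots,z_J\in[0,1]^n$ and $\eta>0$. There is a subspace of $\R^J$ of dimension at most $C\eta^{-(1-1/n)}$ which is within distance $\eta J$ of $(G(z_s+\xi))_{s\le J}$ for every $\xi\in[0,1]^n$.
\end{lemma}

\pf For $\eta\ge e^2$ the zero subspace works. Hence it suffices to obtain, for each integer $L\ge0$, dimension $C2^{(n-1)L}$ and distance $C2^{-nL}J$.

\textit{Step 1: decomposition.} Fix a smooth $\Phi:\R\to[0,1]$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put $\psi_0=\Phi$ and $\psi_j(t)=\Phi(2^jt)-\Phi(2^{j-1}t)$ for $j\ge1$. For $j\ge1$, the function $\psi_j$ vanishes outside $[-2^{1-j},0]$. For $l\in\{0,1,2,\dots\}^n$ define
\[
G_l(u)=\int_{\R}e^t\prod_{b=1}^n\psi_{l_b}(u_b-t)\,dt .
\]
Write $|l|=\sum_bl_b$ and $m=\max_bl_b$, and choose $a$ with $l_a=m$. The substitution $\tau=u_a-t$ gives $G_l(u)=e^{u_a}R_l\big((u_b-u_a)_{b\ne a}\big)$, where
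\[
R_l(v)=\int_\R\psi_m(\tau)e^{-\tau}\prod_{b\ne a}\psi_{l_b}(v_b+\tau)\,d\tau .
\]
Since $\int|\psi_m(\tau)|e^{-\tau}d\tau\le C2^{-m}$, the derivatives of order at most $4n$ satisfy
\begin{equation}\label{eq:der}
|\partial^\gamma R_l|\le C\,2^{-m}\prod_{b\ne a}2^{\gamma_bl_b}.
\end{equation}
Furthermore, $R_l(v)=0$ if $|v_b|>2^{1-l_b}$ for some $b\neq a$ with $l_b\ge1$.

By \eqref{eq:der}, the series $\sum_lG_l$ converges absolutely. Its partial sum over $\max_b l_b\le H$ is $\int e^t\prod_b\Phi(2^H(u_b-t))\,dt$, which tends to $G(u)$ as $H\to\infty$. So $G=\sum_lG_l$.

\textit{Step 2: approximation of one piece.} Put
\[
\Delta=\max_b|l_b-L|,\qquad \eta_l=2^{-nL-\Delta/(8n)} .
\]
Let $\zeta_s=(z_{sb}-z_{sa})_{b\ne a}$ and $\xi'=(\xi_b-\xi_a)_{b\ne a}$. Then
\[
G_l(z_s+\xi)=e^{\xi_a}e^{z_{sa}}R_l(\zeta_s+\xi').
\]
Partition $[-1,1]^{n-1}$ into $Q=2^{|l|-m}$ boxes with sides $2^{1-l_b}$, $b\ne a$. For each $\xi$, the function $R_l(\cdot+\xi')$ vanishes on all but at most $4^{n-1}$ of them. Let $\mu(B)$ be the fraction of the points $\zeta_s$ which lie in the box $B$, and put $\lambda_B=2^{-m}\mu(B)/\eta_l$.

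If $\lambda_B\le1$, we approximate by zero on $B$. By \eqref{eq:der}, the error on $B$ is at most $C2^{-m}\mu(B)J\le C\eta_lJ$.

If $\lambda_B>1$, we cut each side of $B$ into $r=\lceil\lambda_B^{1/(4n)}\rceil$ equal parts. We put in the subspace all the vectors
\[
\big(e^{z_{sa}}\,\pi(\zeta_s)\,1[\zeta_s\in B']\big)_{s\le J},
\]
where $B'$ is one of the resulting boxes and $\pi$ is a polynomial of degree less than $4n$. This uses at most $Cr^{n-1}\le C\lambda_B^{1/4}$ dimensions. By Taylor's theorem and \eqref{eq:der}, the error on $B$ is at most $C2^{-m}r^{-4n}\mu(B)J\le C\eta_lJ$.

The resulting subspace does not depend on $\xi$. For each $\xi$ only $4^{n-1}$ boxes cause an error. So the subspace is within $C\eta_lJ$ of $(G_l(z_s+\xi))_s$.

\textit{Step 3: the dimension.} Put $\Lambda=\sum_B\lambda_B=2^{nL-m+\Delta/(8n)}$ and $g=\max\{nL-|l|,0\}$. The dimension used for $l$ is at most $C\sum_{\lambda_B>1}\lambda_B^{1/4}$. Using either $\lambda_B^{1/4}\le\lambda_B$ or H\"older's inequality, this is at most
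\[
C\min\{\Lambda,\ \Lambda^{1/4}Q^{3/4}\}\le C\,2^{(n-1)L}\,2^{\Delta/(8n)-\omega},\qquad \omega=m-L+\tfrac34g .
\]

\textit{Claim:} $\omega\ge\Delta/(4n)$.

Suppose that $m\ge L$. For each $b$ we have $l_b-L\le m-L$, and
\[
L-l_b=nL-|l|+\sum_{b'\ne b}(l_{b'}-L)\le g+(n-1)(m-L).
\]
So $\Delta\le g+n(m-L)\le4n\omega$. Suppose that $m<L$. Then $g\ge\Delta$ and $g\ge2(L-m)$, so $\omega\ge g/4\ge\Delta/4$. This proves the claim.

The dimension used for $l$ is therefore at most $C2^{(n-1)L}2^{-\Delta/(8n)}$. The sum of $2^{-\Delta/(8n)}$ over all $l$ is bounded independently of $L$. Adding the subspaces and the errors over $l$ completes the proof. \epf

\begin{proposition}\label{pr:fixed}
$N^*(n,\eps)\le C_n\,\eps^{-(1-1/n)}$.
\end{proposition}

\pf We show that, for any $\eta>0$, all the vectors $\phi(x)$ with $x\in[0,1]^n$ are within $\eta J$ of one subspace of dimension at most $C\eta^{-(1-1/n)}$. Taking $\eta=(4C/N)^{n/(n-1)}$ then gives $P(K,n/(n-1))$ with $K$ depending only on $n$, and Lemma \ref{lem:remove} applies.

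Recall that $\max_at_a=\sum_{S\ne\emptyset}(-1)^{|S|+1}\min_{a\in S}t_a$. A minimum over $S$ becomes a minimum of $n$ numbers by repeating a coordinate. It is therefore enough to treat the vectors $(\min_aq_{sa}x_a)_s$. Points $q_s$ with a zero coordinate give zero, and may be ignored.

Divide the other points into groups indexed by $k\in\{0,1,\dots\}^n$, by writing $q_{sa}=e^{-k_a-1+z_{sa}}$ with $z_{sa}\in(0,1]$. Fix a group. Put $h_a=e^{-k_a-1}x_a$ and $h=\min_ah_a$, so that $h\le e^{-\|k\|}$. If $h=0$, the vector vanishes on the group. Otherwise
\[
\min_aq_{sa}x_a=h\,G(z_s+\xi),\qquad \xi_a=\min\{1,\ln(h_a/h)\}\in[0,1].
\]
The truncation of $\xi_a$ at $1$ is harmless, because the minimum is at most $eh$.

Apply Lemma \ref{lem:core} to this group with accuracy $\eta e^{\|k\|}$, and take the direct sum over the groups. The total error is at most $\eta J$. The total dimension is at most $C\sum_k(\eta e^{\|k\|})^{-(1-1/n)}\le C\eta^{-(1-1/n)}$. \epf

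\subsection{Growing Dimension}

The next bound has a slightly worse exponent, but controls the dependence on $n$. It uses the recursive decomposition of \citet{Ben}.

\begin{proposition}\label{pr:tree}
For every $\kappa>0$, $N^*(n,\eps)\le (C_\kappa)^n\,\eps^{-1-\kappa}$.
\end{proposition}

\pf Call a set $\{s:q_{sa}\le t_a\text{ for all }a\le d\}$, with $t_a\in[0,\infty]$, a \emph{$d$-orthant}.

\textit{Claim:} For any set of at most $2^h$ points there is a family of subsets with the following properties, where $B=\binom{h+d}{d}$. Each point belongs to at most $B$ members, and each $d$-orthant is a disjoint union of at most $B$ members.

If $h=0$ or $d=0$, the whole set is the only member needed. Otherwise, sort the points by coordinate $d$, and split them into a lower and an upper half. If no point of the upper half satisfies the $d$-th inequality, the orthant is a $d$-orthant of the lower half. If some point does, the orthant is the union of a $(d-1)$-orthant of the lower half and a $d$-orthant of the upper half. Take the union of the three corresponding families. The claim follows by induction, since $\binom{h-1+d}{d}+\binom{h+d-2}{d-1}\le\binom{h+d}{d}$.

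Use the claim with $d=n$ and $h=\lceil\log_2N\rceil$. For $N\ge8$, let $F$ be spanned by $\one$ and the indicators of the members with more than $8B$ elements. There are at most $N/8$ such members, so $\dim F\le N/4$. The indicator of every orthant is within $8B^2$ of $F$. By \eqref{eq:layer}, in which the integrand now vanishes for $t\ge1$, so is $\phi(x)$. For $N<8$ the zero subspace achieves the same bound.

Let $0<\tau\le1/6$. The binomial theorem gives $B\le(1+\tau)^h(1+1/\tau)^n$, and $(1+\tau)^{2h}\le(2N)^{3\tau}\le2N^{3\tau}$. So $P\big(16(1+1/\tau)^{2n},\,1-3\tau\big)$ holds. Choose $\tau$ with $1/(1-3\tau)\le1+\kappa$ and apply Lemma \ref{lem:remove}. \epf

For large $n$ we use Theorem 1.1 of \citet{JLLS}. It states that any finite sum of seminorms on $\R^n$ is approximated, within a factor $1\pm\eps$ at every point, by a non-negative combination of at most $Cn\eps^{-2}\ln(n/\eps)(\ln n)^{5/2}$ of the summands. Applied to the seminorms $\max_ap_a|x_a|$, it gives
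\begin{equation}\label{eq:JLLS}
N^*(n,\eps)\le Cn\eps^{-2}\ln(n/\eps)(\ln n)^{5/2}.
\end{equation}

\section{Lower Bounds and the Optimal Length}

\subsection{Fixed Dimension}

\begin{proposition}\label{pr:lowfixed}
$N(n,\eps)\ge c_n\,\eps^{-(1-1/n)}$.
\end{proposition}

\pf Put $N=N(n,\eps)$ and $m=\lceil(2nN)^{1/(n-1)}\rceil$. Divide $[1,2]^n$ into $m^n$ equal cubes, and let $\nu$ be uniform on the $(m+1)^n$ grid points.

If $\omega_1,\dots,\omega_n$ are independent standard exponential variables, then $\min_a\omega_a/x_a^2$ is exponential with parameter $\|x\|_2^2$. Hence
\[
\|x\|_2=\pi^{-1/2}E\big[\max_a\omega_a^{-1/2}x_a\big].
\]
By the law of large numbers, some $W\in\MM$ is within $\eps$ of $\|x\|_2$ at all the grid points. Lemma \ref{lem:test} gives a $U\in\MM_N$ with
\begin{equation}\label{eq:L1}
\int\big|U(x)-\|x\|_2\big|\,d\nu\le C_n\eps .
\end{equation}

For a cube $Q=\prod_a[u_a,v_a]$, let $\Delta_Qf$ be the alternating sum of $f$ over the vertices of $Q$. By \eqref{eq:layer}, the value of $|\Delta_Q|$ on the form $p^T\boxtimes x$ is the length of $\bigcap_a[p_au_a,p_av_a)$. This is zero unless all the $p_a$ are positive and the ray through $(1/p_1,\dots,1/p_n)$ meets the interior of $Q$. A ray meets the interiors of at most $nm$ cubes, and $Nnm\le m^n/2$. So $\Delta_QU=0$ for at least half of the cubes.

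On the other hand,
\[
\partial_1\cdots\partial_n\|x\|_2=(-1)^{n-1}(2n-3)!!\;x_1\cdots x_n\,\|x\|_2^{1-2n}.
\]
Integrating over $Q$ gives $|\Delta_Q\|\cdot\|_2|\ge c_nm^{-n}$ for every cube. Each grid point belongs to at most $2^n$ cubes. Summing over the cubes with $\Delta_QU=0$, we find that the left hand side of \eqref{eq:L1} is at least $c_nm^{-n}$. Thus $\eps\ge c_nN^{-n/(n-1)}$. \epf

\subsection{Growing Dimension}

We first use the averages in Lemma \ref{lem:test} to constrain the shape of the forms. A discrepancy argument in the style of \citet{ES} then shows that many forms are needed.

\begin{proposition}\label{pr:lowhigh}
There is an absolute constant $C$ such that, for every integer $r$ with $2\le r\le n$ and for $m=\lfloor n/r\rfloor$,
\[
N(n,\eps)\ge C^{-r}\min\{m^r,\ m\eps^{-2}\}.
\]
\end{proposition}

\pf Take disjoint sets $I_1,\dots,I_r$ of $m$ coordinates each, with union $I$. A \emph{transversal} is a subset of $I$ with exactly one element in each $I_j$. We identify it with a point of $I_1\times\dots\times I_r$. Let
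\[
W(x)=m^{-r}\sum_{e\text{ transversal}}\ \max_{a\in e}x_a .
\]
Let $\nu$ be the equal mixture of $2r+1$ laws for a vector $\one_S$. In the first, $S=I$. In the law indexed by $j\le r$ and $t\in\{1,2\}$, the set $S$ is obtained from $I_j$ by deleting each element independently with probability $2^{-t}$.

Put $N=N(n,\eps)$, and let $U=\sum_{s\le N}p_s^T\boxtimes x$ be given by Lemma \ref{lem:test}. Denote by $D_0$ and $D_{j,t}$ the means of $U-W$ under these laws. Since $U\ge W$ and $W(\one_S)\le1$, they all lie in $[0,\gamma]$, where $\gamma=3(2r+1)\eps$.

\textit{Step 1: most of $U$ is carried by transversals.} For a non-empty $e\subseteq I$, let $\mu(e)$ be the sum over $s$ of the length of the set of $t>0$ with $\{a\in I:p_{sa}>t\}=e$. By \eqref{eq:layer},
\[
U(\one_S)=\sum_{e\cap S\ne\emptyset}\mu(e),\qquad S\subseteq I .
\]
The level sets of one vector are nested. So at most $N$ transversals have $\mu(e)>0$.

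Fix $j$ and put $z_e=2^{-|e\cap I_j|}$. Under the law $(j,t)$, the set $S$ meets $e$ with probability $1-z_e^t$. We have
\[
(z-\tfrac12)^2=\tfrac14+(1-z)-(1-z^2),
\]
and $z_e=1/2$ for all the sets which occur in $W$. Therefore
\[
\sum_e\mu(e)(z_e-\tfrac12)^2=\tfrac14D_0+D_{j,1}-D_{j,2}\le\tfrac54\gamma .
\]
If $|e\cap I_j|\ne1$, then $(z_e-\frac12)^2\ge1/16$. Summing over $j$, the sets which are not transversals have total mass at most $20r\gamma$.

\textit{Step 2: the transversals are evenly spread.} Define a signed measure on the transversals by $\Delta(e)=\mu(e)-m^{-r}$. Since $D_0\ge0$, Step 1 shows that its total mass is at least $-20r\gamma$. For $T_j\subseteq I_j$ and $S=I\setminus\bigcup_jT_j$,
\[
0\le U(\one_S)-W(\one_S)\le D_0-\Delta(T_1\times\dots\times T_r).
\]
So every such box has $\Delta$-measure at most $\gamma$.

A choice of signs $\sigma\in\{\pm1\}^I$ splits the transversals into $2^r$ boxes, on each of which $\prod_{a\in e}\sigma_a$ is constant. The absolute values of the measures of these boxes add up to at most $\Gamma=(2^{r+1}+20r)\gamma$. Choosing the signs on $I_1$ optimally, we get
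\begin{equation}\label{eq:signs}
\sum_{a\in I_1}|X_a(\sigma)|\le\Gamma,\qquad X_a(\sigma)=\sum_{e\ni a}\Delta(e)\prod_{b\in e\setminus\{a\}}\sigma_b .
\end{equation}

Now let the signs be independent and uniform, and put $d_a=\big(\sum_{e\ni a}\Delta(e)^2\big)^{1/2}$. Then $EX_a^2=d_a^2$. Khintchine's inequality, applied to one block at a time, gives $EX_a^4\le3^{r-1}d_a^4$. By H\"older's inequality, $E|X_a|\ge3^{-r/2}d_a$. Hence $\sum_ad_a\le3^{r/2}\Gamma$.

\textit{Step 3: counting.} Suppose that $N\le m^r/8$, since otherwise there is nothing to prove. At least $m/2$ elements $a\in I_1$ belong to at most $2N/m\le m^{r-1}/4$ transversals of positive mass. For such an $a$, the transversals of zero mass contribute at most $-3/(4m)$ to $X_a(\one)$. Applying the Cauchy--Schwarz inequality to the others,
\[
\frac{3}{4m}\le|X_a(\one)|+d_a\sqrt{2N/m}.
\]
Summing over these $a$ and using \eqref{eq:signs} gives
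\[
3/8\le\Gamma\big(1+3^{r/2}\sqrt{2N/m}\big).
\]
By \eqref{eq:n16}, $\sqrt{2N/m}\ge1/2$. So $N\ge m/(128\cdot3^r\,\Gamma^2)\ge C^{-r}m\eps^{-2}$. \epf

\subsection{The Optimal Length}

\begin{theorem}\label{th:size}
Let $n\ge2$ and $0<\eps\le1$. Then:
\begin{itemize}
\item[(i)] $c_n\,\eps^{-(1-1/n)}\le N(n,\eps)\le C_n\,\eps^{-(1-1/n)}$.
\item[(ii)] For every $\kappa>0$, $N(n,\eps)\le(C_\kappa)^n\eps^{-1-\kappa}$.
\item[(iii)] For every integer $r$ with $2\le r\le n$ and for $m=\lfloor n/r\rfloor$,
\[
C^{-r}\min\{m^r,m\eps^{-2}\}\le N(n,\eps)\le Cn\eps^{-2}\ln(n/\eps)(\ln n)^{5/2}.
\]
\end{itemize}
\end{theorem}

\pf The upper bounds follow from Propositions \ref{pr:basic}, \ref{pr:fixed} and \ref{pr:tree} and from \eqref{eq:JLLS}. The lower bounds are Propositions \ref{pr:lowfixed} and \ref{pr:lowhigh}. \epf

\begin{corollary}\label{cor:regimes}
Let $\eps\to0$ and $n=n(\eps)\to\infty$. If $n=o(\ln(1/\eps))$, then $N(n,\eps)=\eps^{-1+o(1)}$. If $n/\ln(1/\eps)\to\infty$, then $N(n,\eps)=(n/\eps^2)^{1+o(1)}$.
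\end{corollary}

\pf In the first case, the upper bound follows from (ii). For the lower bound, use (i) in an arbitrarily large fixed dimension, together with the monotonicity in $n$.

In the second case, put $L=\ln(1/\eps)$, $t=n/L$ and $r=1+\lceil4L/\ln t\rceil$. Then $r=o(L)$. Eventually $m\ge\sqrt t$, so that $m^{r-1}\ge\eps^{-2}$. Part (iii) gives $N(n,\eps)\ge n\eps^{-2+o(1)}$, and the matching upper bound. \epf

\begin{remark}
By Proposition \ref{pr:basic}, the same orders hold for $N^*(n,\eps)$. In particular, $\eps^{-(1-1/n)}$ is the optimal worst case number of summands for approximating max-zonoids in $\R^n$. A change of behaviour in logarithmic dimension is also known for the discrepancy of boxes \citep{CL}.
\end{remark}

\section{Computing a Lyapunov Function}

We iterate $\LL$ and shorten the sum after each step. Two ingredients are needed: a polynomial bound on the number of steps, and a fast way to shorten a sum.

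Consider the graph with the $D=nM$ vertices $(a,i)$. It has an arc from $(a,i)$ to $(b,j)$, of weight $c_{ij}A_{ba}(i)$, whenever this number is positive. Let $g$ be the smallest arc weight and $\Gamma g$ the largest.

\begin{lemma}\label{lem:horizon}
If the graph has no cycle, then $\rho=0$. Otherwise $\rho\ge g$ and
\[
Z_k\le\big(2D\Gamma(k+1)\big)^D\rho^k\qquad\text{for all }k .
\]
\end{lemma}

\pf The weight of a walk is the product of its arc weights. The number $E[\|x_k\|\mid x_0=\one,y_0=i]$ is the sum, over the mode sequences $y_0=i,y_1,\dots,y_k$, of the largest weight of a walk with that mode sequence. If there is no cycle, then $Z_D=0$.

For a vertex $u$, let $Y_k(u)$ be the same sum restricted to closed walks at $u$, with $Y_0(u)=1$. Concatenating walks gives $Y_k(u)^m\le Y_{km}(u)\le Z_{km}$. Letting $m\to\infty$ gives $Y_k(u)\le\rho^k$. In particular, a cycle forces $\rho\ge g$.

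Cut a walk of length $k$ at its last visit to its first vertex, take the next arc, and repeat. This writes the walk as closed walks at $r\le D$ distinct vertices $u_1,\dots,u_r$, of lengths $k_1,\dots,k_r$, joined by $r-1$ arcs. There are at most $(2D(k+1))^D$ such patterns. Bound the maximum over the patterns by their sum. For one pattern, the sum over the mode sequences factorizes, and is at most
\[
(\Gamma g)^{r-1}\prod_{j=1}^rY_{k_j}(u_j)\le\Gamma^D\rho^k .
\]
\epf

The next lemma is an instance of sensitivity sampling \citep{LS}.

\begin{lemma}\label{lem:sample}
Given $W\in\MM$ with rational coefficients and $\eta,\beta\in(0,1)$, one can compute, in time polynomial in the input length, $1/\eta$ and $\ln(1/\beta)$, a random $U\in\MM_R$ with
\[
R\le Cn\eta^{-2}\big(n\ln(2n/\eta)+\ln(1/\beta)\big),
\]
such that $W\le U\le(1+\eta)W$ with probability at least $1-\beta$. The coefficients of $U$ have $O(\ln(2/\eta))$ significant binary digits. Each non-zero one is at least $1/R$ times a non-zero coefficient of $W$.
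\end{lemma}

\pf Use normalized coordinates, and put $\tau=\eta/10$. By \eqref{eq:norm}, we can choose positive dyadic probabilities $\pi_s\ge\|p_s\|/(2n)$. Draw $R$ indices independently from this law, and let $\hat W$ be the average of the forms $(p_s/\pi_s)^T\boxtimes x$ drawn.

At a given $x$, each of these forms has mean $W(x)$ and is at most $2n\|x\|\le2nW(x)$. By the Chernoff bound, $|\hat W(x)-W(x)|\le\tau W(x)$, except with probability $2e^{-R\tau^2/(6n)}$. For $R$ as stated, with probability at least $1-\beta$ this holds simultaneously on the grid of step $1/\lceil n/\tau\rceil$ in $[0,1]^n$.

Let $\|x\|=1$, and let $x^-\le x\le x^+$ be its roundings to the grid. Subadditivity and \eqref{eq:norm} give $W(x^+)-W(x^-)\le\tau\le\tau W(x)$. Since $\hat W$ is non-decreasing and homogeneous, $(1-\tau)^2W\le\hat W\le(1+\tau)^2W$ everywhere.

Return to the original coordinates, divide by $(1-\tau)^2$, and round each coefficient up by a factor of at most $1+\tau$. The result is $U$, since $(1+\tau)^3(1-\tau)^{-2}\le1+\eta$. \epf

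\begin{theorem}\label{th:alg}
Let the matrices and the transition probabilities of \eqref{eq:sys} be rational, and let $\eps,\beta\in(0,1)$ be rational. Whether $\rho=0$ can be decided in polynomial time. If $\rho>0$, one can compute a number $\delta\in[\rho,(1+\eps)\rho]$ and a Lyapunov function of rate $\delta$ in either of the following ways.
\begin{itemize}
\item[(i)] By a randomized algorithm, which is correct with probability at least $1-\beta$ and runs in time polynomial in the input length, $1/\eps$ and $\ln(1/\beta)$. The length of the function is at most $Cn\eps^{-2}(n\ln(2n/\eps)+\ln(2M/\beta))$.
\item[(ii)] For any fixed $\kappa>0$, by a deterministic algorithm, which runs in time $2^{O(n)}$ times a polynomial in the input length and $1/\eps$. The length of the function is at most $(C_\kappa)^n\eps^{-1-\kappa}$.
\end{itemize}
\end{theorem}

\pf The first statement follows from Lemma \ref{lem:horizon}. Put $\eta=\eps/8$. Let $K$ be the least positive integer with $(2D\Gamma(K+1))^D\le(1+\eta)^K$. Then $K=O(\eps^{-1}D\ln(2D\Gamma/\eps))$ and $Z_K^{1/K}\le(1+\eta)\rho$. The algorithm is the following.
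\begin{enumerate}
\item Start from $F_0=\|x\|$. For $k=0,\dots,K-1$, apply Lemma \ref{lem:sample} to $\LL F_k$ in each mode, with failure probability $\beta/(2MK)$. Call the result $F_{k+1}$.
\item Put $z=\max_iF_K(\one,i)$. Find a rational $\delta_0$ between $z^{1/K}$ and $(1+\eta)z^{1/K}$.
\item Apply Lemma \ref{lem:sample} to $\sum_{k<K}\delta_0^{-k}F_k$ in each mode, with failure probability $\beta/(2M)$. Return the result $V$ and the number $\delta=(1+\eta)\delta_0$.
\end{enumerate}
With probability at least $1-\beta$, all the calls succeed. Then $\LL F_k\le F_{k+1}\le(1+\eta)\LL F_k$, and so $Z_K\le z\le(1+\eta)^KZ_K$. By Lemma \ref{lem:sum}, $V$ is a Lyapunov function of rate $\delta$. Moreover,
\[
\rho\le\delta\le(1+\eta)^4\rho\le(1+\eps)\rho .
\]

Each $F_k$ has a polynomial number $R$ of forms per mode. On the event of success, its non-zero coefficients lie between $(g/R)^k$ and $(2\max_{a,b,i}A_{ab}(i))^k$. Since they have few significant digits, all the numbers have polynomial bit length. We stop the algorithm if the resulting time bound is exceeded. This proves (i).

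For (ii), replace Lemma \ref{lem:sample} by the construction of Lemma \ref{lem:remove} and Proposition \ref{pr:tree} with accuracy $\eta/3$, followed by rounding up by a factor of at most $1+\eta/3$. A sum of $J$ forms needs $O(\ln J)$ rounds. Each round builds a family of at most $J2^{h+n}\le 2^{n+1}J^2$ sets, and finds a vertex of a cube intersected with a subspace given by $0$--$1$ equations. The vertex can be found in time polynomial in $J$, and its bit length is polynomial in $J$. So each call increases the bit lengths of the coefficients by an additive amount of at most $2^{O(n)}$ times a polynomial, and the time bound follows. \epf

\begin{remark}
The test $\delta<1$ succeeds if $\rho<1/(1+\eps)$ and fails if $\rho\ge1$, up to the error probability in case (i). Nothing is claimed between these values. We also do not claim that the inequality $\LL V\le\delta V$ can be verified in polynomial time for an arbitrary given $V$. It holds by construction.
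\end{remark}

\section{Max-Plus Systems with Markovian Jumps}

Consider the system
\begin{equation}\label{eq:mp}
x_{k+1}=\big(A(y_k)\boxplus x_k\big)\vee\big(B(y_k)\boxplus u_k\big),\qquad x_0\in\R^n,
\end{equation}
where $|u_k-kT|$ is bounded by a constant and $T$ is the cycle time of the input. We assume that every row of every $A(i)$ has a finite entry. Let $H$ be the largest absolute value of these finite entries.

Let $S_k$ be the largest component at time $k$ of the free system started at $0$, so that $|S_k|\le kH$. For $\theta>0$, let $\rho_\theta$ be the mean growth rate for the matrices $\exp(\theta A(i))$, and put
\[
T_\theta=\frac{\ln\rho_\theta}{\theta}=\inf_{k\ge1}\frac1{\theta k}\ln\max_iE_i\big[e^{\theta S_k}\big].
\]
Here $E_i$ denotes expectation given $y_0=i$. Parts (i) and (iii) below are of a familiar type \citep{Cha,Lel}. The new point is that the threshold can be computed.

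\begin{proposition}\label{pr:mp}
\begin{itemize}
\item[(i)] If $T>T_\theta$, there is a constant $C$, depending on the system, $\theta$, the input and $x_0$, such that for every initial mode
\begin{equation}\label{eq:tail}
P\big[\max_ax_k^a-kT>b\big]\le Ce^{-\theta b}\qquad\text{for all }k\text{ and }b .
\end{equation}
Conversely, if \eqref{eq:tail} holds for every initial mode, then $T\ge T_\theta$.
\item[(ii)] For rational data and rational $\theta,\eta>0$, a randomized algorithm returns a number in $[T_\theta,T_\theta+\eta]$ with probability at least $1-\beta$. Its running time is polynomial in the input length, $\theta H$, $1/(\theta\eta)$ and $\ln(1/\beta)$.
\item[(iii)] As $\theta\to0$, $T_\theta$ tends to $\ell=\lim_k\max_iE_i[S_k]/k$, which is the Lyapunov exponent when the chain is irreducible.
\end{itemize}
\end{proposition}

\pf (i) The vector $x'_k=\exp(\theta(x_k-kT\one))$ satisfies
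\[
x'_{k+1}\le\big(e^{-\theta T}\exp(\theta A(y_k))\boxtimes x'_k\big)\vee C\one .
\]
Take a Lyapunov function $V$ for the matrices $\exp(\theta A(i))$ with rate $\delta<e^{\theta T}$. Since $V$ is non-decreasing and subadditive,
\[
E[V(x'_{k+1},y_{k+1})]\le\delta e^{-\theta T}E[V(x'_k,y_k)]+C .
\]
So $E\|x'_k\|$ is bounded, and Markov's inequality gives \eqref{eq:tail}.

Conversely, $\max_ax_k^a\ge S_k+\min_ax_0^a$. Hence \eqref{eq:tail} implies that $E_i[e^{\theta'(S_k-kT)}]$ is bounded for every $0<\theta'<\theta$. Thus $T_{\theta'}\le T$. The function $\theta\mapsto\theta T_\theta$ is $H$-Lipschitz, so $T_\theta\le T$.

(ii) Put $\eps=\min\{1/2,\theta\eta/3\}$. Round the entries of $\exp(\theta A(i))$ up to rationals, by a factor of at most $1+\eps$. Theorem \ref{th:alg} gives a $\delta\in[\rho_\theta,(1+\eps)^2\rho_\theta]$. Return $\theta^{-1}\ln\delta$, rounded up by at most $\eta/3$.

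(iii) The sequence $\max_iE_i[S_k]$ is subadditive, so $\ell$ exists. Jensen's inequality gives $T_\theta\ge\ell$. For each fixed $k$, the formula for $T_\theta$ gives $\limsup_{\theta\to0}T_\theta\le\max_iE_i[S_k]/k$. Now let $k\to\infty$. For an irreducible chain, Kingman's theorem identifies $\ell$ with the almost sure limit of $S_k/k$. \epf

\begin{remark}
No speed of convergence is asserted in (iii). Thus there is no conflict with the hardness of approximating the Lyapunov exponent \citep{BGT}.
\end{remark}

\section{Numerical Example}

The three machine production system in Section 6.3 of \citet{KMP} is small enough for $T_\theta$ to be found by hand. Its matrices are
\[
A(1)=\begin{bmatrix}1&-\infty&-\infty\\2&2&-\infty\\4&4&1\end{bmatrix},\qquad
A(2)=\begin{bmatrix}1&4&-\infty\\-\infty&2&-\infty\\2&5&1\end{bmatrix},
\]
and the mode changes with probability $0.2$ at each step.

Start the free system at $0$ and put $d=x^2-x^1$. By induction, $d\ge1$ after mode $1$, $d=-2$ after mode $2$, and $x^3\le x^2+3$ at all times. So $x^2$ increases by $4$ when mode $1$ follows mode $2$, and by $2$ otherwise, and $S_k-x_k^2$ is bounded. Hence $\rho_\theta$ is $e^{2\theta}$ times the Perron root of
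$\left[\begin{smallmatrix}0.8&0.2\\0.2e^{2\theta}&0.8\end{smallmatrix}\right]$, and
\[
T_\theta=2+\theta^{-1}\ln(0.8+0.2e^\theta).
\]
\citet{KMP} verify the cycle time $T=2.5$, working with $\theta=1$. The exact threshold for that exponent is $T_1\approx2.295$. As $\theta$ runs from $0$ to $\infty$, $T_\theta$ runs from the Lyapunov exponent $2.2$ to the value $3$ required under arbitrary switching.

\section{Conclusion}

Sums of max-linear forms give necessary and sufficient one step Lyapunov conditions for the mean norm exponential stability of Max-Product systems with Markovian jumps. The worst case number of forms was determined up to a constant factor in every fixed dimension. It was determined up to a lower order term in the exponent when the dimension grows more slowly or more quickly than $\ln(1/\eps)$. A Lyapunov function whose rate is within a factor $1+\eps$ of the best possible can be found in randomized time polynomial in the input length and $1/\eps$. For Max-Plus systems, this approximates the smallest cycle time compatible with a given tail exponent for the delays.

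We have not determined the exponent when $n$ is proportional to $\ln(1/\eps)$, nor whether the randomized algorithm can be made deterministic in polynomial time.

\end{document}
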